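# The Oracle Complexity of Stochastic Nonconvex Composite Optimisation in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many stochastic gradients are needed to find an $\epsilon$-stationary point of a nonconvex composite objective in an arbitrary finite-dimensional normed space. Let $L$, $\Delta$ and $\sigma$ be the smoothness, the initial gap and the noise level, and let $n$ be the batch size that estimates one gradient to accuracy $\epsilon$ in the dual norm. Up to absolute constants in the cost and the accuracy, the answer is $nL\Delta/\epsilon^2$ under bounded variance and $n(1+L\Delta/(\sigma\epsilon))$ under mean-squared smoothness. The lower bounds cover all randomised algorithms that query feasible points, and the dimension need only be polynomial in $L\Delta/\epsilon^2$. Unconstrained problems can be much easier. For an explicit norm on $\mathbb R^d$ and bounded stochastic gradients, the geometry multiplies the Euclidean cost by $\Omega(e^{\sqrt{\ln d}})$ with constraints, but only by $O(\ln d)$ without them.

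## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal K}\ \{f(x):=l(x)+r(x)\}$$
in a $d$-dimensional normed space $(\mathbb X,\|\cdot\|)$. The closed convex set $\mathcal K$ and the convex function $r$ are known. The function $l$ is smooth, possibly nonconvex, and accessible only through stochastic gradients. Non-Euclidean norms are used to match the structure of a problem, such as the $\ell_1$ norm for sparse decisions and the spectral norm for weight matrices.

Changing the norm also changes how quickly noise averages out. Shao, Sivrikaya and Albayrak [16] observed that transferring Euclidean variance bounds through the equivalence of norms costs powers of $d$. They analysed mini-batches and recursive momentum directly in a normed space, using the smoothness of the squared dual norm. In the $\ell_1$ geometry, this reduces the cost to powers of $\ln d$.

Their analysis leaves open what a given norm really costs. Smoothness of the norm is only a sufficient condition, and the available lower bounds use the coordinates of particular spaces. Those constructions do not transfer, because a general normed space need not split into many well-complemented pieces.

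We answer the question for every norm. Our results are the following.

- We determine the complexity of composite problems in terms of the Rademacher averages of the dual norm, without logarithmic gaps (Theorem 1).
- We show that variance reduction saves a factor of order $\sigma/\epsilon$ in every norm, down to the cost of one batch, and no more. The norm need not be smooth.
- We exhibit a norm in which unconstrained problems are far easier than constrained ones (Theorem 2). There, an entire unconstrained run can use fewer samples than one accurate mini-batch.

Section 2 discusses earlier work. Section 3 treats composite problems and Section 4 unconstrained ones. Section 5 concludes, and the proofs are in the appendix.

## 2 Related Work

In Euclidean space, mini-batch methods need $O(\epsilon^{-4})$ stochastic gradients [7], and variance reduction needs $O(\epsilon^{-3})$, up to logarithms [4, 5]. Arjevani et al. [1] proved both rates optimal, building on the chain of Carmon et al. [3]. We borrow from [1] the idea of revealing the next link of a chain only with small probability.

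For other norms, upper bounds are stated through a smoothness, regularity or martingale constant of the dual norm [16, 17, 21]. The closest lower bound is that of Zhang and Lin [21]. They determine the complexity for the spectral norm using hidden random signs, a technique they attribute to Jin, and report a concurrent bound of Hübler et al. for zero-respecting algorithms. The lower bounds in [1, 21] hold without constraints, but each concerns one geometry. Fatkhullin and He [6] obtain dimension-free rates for a Bregman stationarity measure that is weaker than ours. For online convex optimisation, a characterisation by martingale type is given in [18].

Several of our tools have precedents. Nested and tree-structured gradient estimators appear in [2, 22]. Lower bounds for exact gradients in fixed Euclidean dimension are proved in [14, 23], and [14] also uses a recursive multi-scale hard function. Gaussian smoothing [13] and the benefit of a small Hessian trace [20] are familiar from zeroth-order optimisation.

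## 3 Composite Optimisation in a General Norm

The dual space is $(\mathbb X_*,\|\cdot\|_*)$. The letters $c$ and $C$ denote positive absolute constants whose values may change, and $\omega_i$ are independent uniform signs.

### 3.1 Setting and Main Result

We assume that $0\in\mathcal K$ and that $r$ is finite. The stochastic gradient is $g(x;\xi)$.

**Assumption 1.** $\|\nabla l(x)-\nabla l(y)\|_*\le L\|x-y\|$ for all $x,y\in\mathbb X$, and $f(0)-\inf_{\mathcal K}f\le\Delta$.

**Assumption 2.** For $x\in\mathcal K$, $\mathbb E g(x;\xi)=\nabla l(x)$ and $\mathbb E\|g(x;\xi)-\nabla l(x)\|_*^2\le\sigma^2$.

**Assumption 3.** For $x,y\in\mathcal K$, $\mathbb E\|g(x;\xi)-g(y;\xi)\|_*^2\le L^2\|x-y\|^2$.

An algorithm may be randomised and knows the norm, $\mathcal K$, $r$ and the constants. In one *call* it chooses $x,x'\in\mathcal K$ and receives $g(x;\xi)$ and $g(x';\xi)$ for a fresh $\xi$. Function values are not provided. The output $\hat x\in\mathcal K$ must satisfy $\mathbb E S(\hat x)\le\epsilon$, where
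$$S(x)^2=2L\max_{y\in\mathcal K}\Big\{\langle\nabla l(x),x-y\rangle+r(x)-r(y)-\tfrac L2\|y-x\|^2\Big\}.$$

This is the measure of [8] in a general norm. It equals $\|\nabla l(x)\|_*$ if $\mathcal K=\mathbb X$ and $r=0$. It also dominates the norm of the generalised gradient map of [16] with $\eta=L$, for every distance-generating function. Indeed, the mirror step $x^+$ satisfies $\langle\nabla l(x),x-x^+\rangle+r(x)-r(x^+)\ge L\|x-x^+\|^2$.

Let $Q_{\rm bv}$ be the least number of calls that suffices under Assumptions 1 and 2, and let $Q_{\rm ms}$ be the least number under Assumptions 1–3. By rescaling, both depend only on the norm and on
$$N=L\Delta/\epsilon^2,\qquad\kappa=\sigma/\epsilon,$$
and both are nondecreasing in $N$ and $\kappa$. The geometry enters through
$$R(m)=\max_{\|u_i\|_*\le1}\mathbb E\Big\|\sum_{i=1}^m\omega_iu_i\Big\|_*,\qquad n(\kappa)=\min\{m\ge1:R(m)\le m/\kappa\}.$$

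**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $N,\kappa\ge C$ and every normed space of dimension $d\ge N^C$,*
$$cN\,n(c\kappa)\le Q_{\rm bv}\le CN\,n(C\kappa),$$
$$c\Big(1+\frac N\kappa\Big)n(c\kappa)\le Q_{\rm ms}\le C\Big(1+\frac N\kappa\Big)n(C\kappa).$$
*The upper bounds hold in every dimension. The lower bounds hold with $r=0$ and a compact $\mathcal K$.*

Constants must appear inside $n(\cdot)$, because this function can jump. In $\ell_1^d$, the standard estimate $R(m)\asymp\min\{m,\sqrt{m\ln d}\}$ shows that both Euclidean complexities are multiplied by $\Theta(\ln d)$. In any norm, Lemma 1 below shows that for $\kappa\ge Cd$ the multiplier is of the order of the squared Rademacher type 2 constant of $\mathbb X_*$.

### 3.2 Mini-Batches and Variance Reduction

The next lemma collects classical facts about type 2 (see [11, 19]) in the form that we need.

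**Lemma 1.**

a) *$R(m)$ is nondecreasing and $R(m)/m$ is nonincreasing. Moreover, $R(km)\ge\sqrt{k/2}\,R(m)$ for integers $k\ge1$, and $\sqrt{m/2}\le R(m)\le\sqrt{dm}$. In particular, $\kappa^2/2\le n(\kappa)\le\lceil d\kappa^2\rceil$.*

b) *Let $Z_1,\dots,Z_m$ be independent with $\frac1m\sum_i\mathbb E\|Z_i\|_*^2\le s^2$. Then $\mathbb E\|\sum_i(Z_i-\mathbb EZ_i)\|_*\le6sR(m)$. If they are symmetric, then $\mathbb E\|\sum_iZ_i\|_*\le3sR(m)$.*

c) *Let $d\ge2$ and $\tau=R(d^2)/d$. Then $R(m)\le4\tau\sqrt m$ for all $m$, and $R(m)\ge\tau\sqrt m/2$ for $m\ge d^2$.*

Recursive momentum accumulates a martingale error, which Lemma 1 does not control. We instead add up independent batch averages along a dyadic decomposition of time.

**Algorithm 1.** Set $x_0=0$, $T=\lceil N\rceil$ and $n=n(\kappa)$. Set $J=\lfloor\log_2\kappa\rfloor$ if Assumption 3 holds, and $J=0$ otherwise. For $t=0,\dots,T-1$:

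1. If $2^J$ divides $t$, let $\hat g_t$ be the average of $n$ samples of $g(x_t;\xi)$.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Let $\hat g_t$ be $\hat g_{t-2^j}$ plus the average of $m_j=\lceil3^{j-J}n\rceil$ samples of $g(x_t;\xi)-g(x_{t-2^j};\xi)$.
3. Let $x_{t+1}$ minimise $\langle\hat g_t,y\rangle+r(y)$ over $y\in\mathcal K$ with $\|y-x_t\|\le\epsilon/L$.

Return a uniformly random point among $x_0,\dots,x_{T-1}$.

**Proposition 1.** *For $N,\kappa\ge1$, Algorithm 1 makes at most $n+3nT2^{-J}+2T$ calls and satisfies $\mathbb ES(\hat x)\le C\epsilon$.*

### 3.3 Hard Instances

The lower bounds rest on the following statement.

**Proposition 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $T=2^h\ge2$, $d\ge T^{C_0}$, $C_0\le n\le d^2$ and $\kappa_0=n/R(n)$. Then there are a compact convex set $\mathcal K$ and a random instance on it with $r=0$ such that:*

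a) *Assumptions 1 and 2 hold with $L=C_0$, $\Delta=C_0T$ and $\sigma=C_0\kappa_0$. Assumption 3 holds with $L=C_0\kappa_0$, and $\|\nabla l\|_*\le C_0T$.*

b) *Every algorithm making at most $c_0Tn$ calls has $S(\hat x)\ge c_0$ with probability at least $2/3$. This holds for any $L\ge1$ in the definition of $S$.*

c) *If $R(n)^2\ge C_0n\ln n$, then $\|g(x;\xi)\|_*\le C_0(\kappa_0+T)$ for all $x\in\mathcal K$ and all $\xi$.*

*Sketch of the proof.* The algorithm has to solve $T$ independent linear problems in turn, each costing about $n$ samples. Solving one reveals a hidden direction, and moving along that direction gives access to the next. Two difficulties arise in a general norm. The hidden directions must not interfere with the linear problems, and the curvatures of the $T$ stages must not add up. The next two lemmas resolve them.

**Lemma 2.** *Let $D\ge C$, $d\ge D^{24}$ and $n\ge1$. There are $u_1,\dots,u_n$ in the unit ball of $\mathbb X_*$, and unit vectors $a_1,\dots,a_D\in\mathbb X_*$ and $b_1,\dots,b_D\in\mathbb X$, such that*
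$$\langle a_j,b_{j'}\rangle=\delta_{jj'},\qquad|\langle u_i,b_j\rangle|\le D^{-2},\qquad\mathbb E\operatorname{dist}(v,\mathcal A)\ge\tfrac15,$$
*where $v=\sum_i\omega_iu_i/R(n)$ and $\mathcal A=\operatorname{span}(a_1,\dots,a_D)$.*

The $a_j$ need not satisfy a Bessel inequality, so the usual chain built on them need not have bounded curvature. We use a tree instead. Fix smooth, bounded, nondecreasing functions $\psi,\Phi,\chi\ge0$ with bounded first and second derivatives, such that:

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[\frac34,\infty)$;
- $\Phi=0$ on $(-\infty,\frac14]$ and $\Phi'\ge1$ on $[\frac12,\frac34]$;
- $\chi'=1$ on $[-500,500]$.

Take a complete binary tree of height $h$ with leaves $1,\dots,T$, and put $W_i=2^{3i/4}$. Every node $\nu$ has a real variable $o_\nu$, its *exit*. Every internal node also has a variable $s_\nu$, its *switch*. A *class* consists of all exits, or of all switches, at one height.

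For a leaf, let $F_\nu=\chi(o_\nu)$. For a node of height $i\ge1$ with left child $\nu'$ and right child $\nu''$, let
$$U_\nu=F_{\nu'}+W_i\psi(o_{\nu'})\chi(s_\nu),\qquad V_\nu=F_{\nu''}+W_i\psi(o_{\nu''})\chi(o_\nu)+\sup U_\nu,$$
$$F_\nu=(1-\psi(s_\nu))U_\nu+\psi(s_\nu)V_\nu+W_i\Phi(s_\nu).\tag{1}$$
Let $F$ be the function at the root. The weight $\pi_t$ of leaf $t$ is the product, along the path from the root to $t$, of $1-\psi(s_\nu)$ at left turns and $\psi(s_\nu)$ at right turns.

**Lemma 3.**

a) *$0\le F\le CT$. The partial derivatives of $F$ are nonnegative, and their sum is at most $CT$.*

b) *Suppose that all variables lie in $[-500,500]$ and that the exit of the root is at most $\frac34$. Then some variable $\zeta$, of height $i$ say, has $\zeta\le\frac34$ and $\partial_\zeta F\ge W_i$, while the partial derivatives in all other variables of its class vanish.*

c) *Replace each variable of height $i$ by a linear functional on $\mathbb X$ of norm at most $20/W_i$. Then $\|\nabla F\|_*\le CT$ and $\nabla F$ is $C$-Lipschitz. If functions $\varphi_t$ and their first two derivatives are bounded by $A$ at a point, then the first two derivatives of $\sum_t\pi_t\varphi_t$ are bounded by $CA$ there.*

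## 4 Unconstrained Optimisation with Small Batches

In the Euclidean and spectral norms, the unconstrained problem is as hard as the constrained one [1, 21]. This fails in general. We work with bounded stochastic gradients, as [16] does.

**Assumption 4.** $\|g(x;\xi)\|_*\le\sigma/2$ for all $x\in\mathcal K$ and all $\xi$.

Let $d$ be a power of two, and let $H$ be the Walsh–Hadamard matrix with rows $h_j\in\{\pm1\}^d$. For $\theta>0$, define a norm on $\mathbb R^d$ through its dual,
$$\|g\|_*=\max\{\|g\|_p,\ \|Hg\|_\infty\},\qquad p=\frac2{1+\theta}.\tag{2}$$

**Theorem 2.** *Let $(\ln d)^{-1/2}\le\theta\le\frac1{32}$, $C\le N\le d^{1/C}$ and $d^{0.6}\le\kappa\le d^{0.9}$. Consider the norm (2) under Assumptions 1, 2 and 4, with $r=0$.*

a) *On a suitable compact convex set, every algorithm needs at least $cN\kappa^2d^{\theta}$ calls. Even linear objectives on a ball need $c\kappa^2d^\theta$ calls.*

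b) *On $\mathcal K=\mathbb R^d$, at most $CN\kappa^2(d^{16\theta^2}+\ln d)$ calls suffice.*

For $\theta=(\ln d)^{-1/2}$, the two dimension factors are $e^{\sqrt{\ln d}}$ and $O(\ln d)$. For $\theta=\frac1{32}$, their ratio is of order $d^{1/64}$. For fixed $N$ and large $d$, the whole unconstrained problem is thus cheaper than one linear problem on a ball.

The reason is that smoothness in the norm (2) forces the Hessian to have a small Frobenius norm. Centred noise that is spread over many directions then barely changes the expected objective, even when its norm is large. The algorithm tolerates such noise and treats the few directions of high variance separately.

**Algorithm 2** (in units with $L=\epsilon=1$). A *sample* at $x$ is $g(x+\gamma;\xi)$ with a fresh $\gamma\sim\mathcal N(0,I_d)$. Set
$$M=\lceil100d^{2\theta}\rceil,\quad m=M^4,\quad b=\lceil\kappa^2/M\rceil,\quad B=\lceil\kappa^2(m^{2\theta}+\ln d)\rceil,\quad T=\lceil N\rceil+1.$$
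Mark each of $MT$ steps independently with probability $1/M$. If more than $2T$ are marked, return $0$. Otherwise start from $x=0$, and in each step:

1. Let $V$ be the span of $m$ samples at $x$, and let $\Pi$ be the orthogonal projection onto $V^\perp$.
2. If the step is unmarked, average $b$ new samples to get $\hat g$, and move to $x-\Pi\hat g$.
3. If it is marked, average $B$ new samples to get $\hat g$. Take a projection $P$ onto $V$, depending only on $V$, with $\|P\|_{p\to p}\le m^{\theta/2}$. Put $\alpha=\max\{\|P\hat g\|_p,\|H\hat g\|_\infty\}$ and move to $x-\alpha y$. If the first term attains the maximum, $y$ is an $\ell_{p/(p-1)}$-unit vector with $\langle P\hat g,y\rangle=\alpha$. Otherwise $y=\pm h_j$ with $\langle\hat g,y\rangle=\alpha$.

Return the starting point of a uniformly random step.

## 5 Conclusion

For composite problems, the cost of a norm is the cost of averaging independent vectors in its dual, and variance reduction gives the same saving in every geometry. Unconstrained problems do not follow this rule, and the quantity that governs them remains to be identified. We have not shown that Theorem 2(b) extends from bounded gradients to bounded variance. Our algorithms also use the problem constants, unlike the adaptive methods of [16], and we have not optimised the dimension thresholds.

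## Appendix A: Missing Proofs

Besides textbook tools such as symmetrisation and contraction [11], we use three published results.

**Khintchine–Kahane** [10]. For every seminorm, $\mathbb E\|\sum_i\omega_iz_i\|^2\le2(\mathbb E\|\sum_i\omega_iz_i\|)^2$.

**Krein–Krasnosel'skii–Milman** [9, Chapter IV, §2]. If $U,V$ are subspaces of a finite-dimensional normed space and $\dim U>\dim V$, then some unit vector of $U$ has distance $1$ from $V$.

**Lewis** [12]. Let $V\subseteq\ell_p^d$ have dimension at most $m$, with $1<p<\infty$, and put $\lambda=m^{|1/p-1/2|}$. There is a projection onto $V$ of norm at most $\lambda$. There is also a Euclidean norm on $V$ with $|y|\le\|y\|_p\le\lambda|y|$.

### A.1 Proof of Lemma 1

Let $S_i$ be independent sums of $k_i$ signs. They are symmetric and $\mathbb E|S_i|\ge\sqrt{k_i/2}$. Jensen's inequality and contraction give
$$\mathbb E\Big\|\sum_iS_iz_i\Big\|_*\ge\mathbb E\Big\|\sum_i\omega_i\sqrt{k_i/2}\,z_i\Big\|_*.\tag{3}$$

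a) Appending a zero vector shows that $R$ is nondecreasing. Averaging over the omitted index gives $R(m)\le\frac m{m-1}R(m-1)$. Repeating each vector $k$ times and using (3) gives $R(km)\ge\sqrt{k/2}R(m)$, and $R(1)=1$. John's theorem gives $R(m)\le\sqrt{dm}$.

b) For fixed vectors with $s^2=\frac1m\sum_i\|z_i\|_*^2>0$, put $k_i=\lceil\|z_i\|_*^2/s^2\rceil$, so that $\sum_ik_i\le2m$. Apply (3) to $k_i$ copies of each nonzero $z_i/(s\sqrt{k_i})$. This yields
$$\mathbb E\Big\|\sum_i\omega_iz_i\Big\|_*\le\sqrt2\,sR(2m)\le3sR(m).$$
Conditioning and Jensen's inequality give the symmetric case. Symmetrisation gives the general case.

c) Let $\|u_i\|_*\le1$. By Carathéodory's theorem, $\frac1m\sum_iu_i\otimes u_i$ equals a convex combination $\sum_j\lambda_ju_j\otimes u_j$ with at most $d^2$ terms. For standard Gaussians $\gamma_i$, part b) gives
$$\mathbb E\Big\|\sum_i\omega_iu_i\Big\|_*\le\sqrt{\tfrac\pi2}\,\mathbb E\Big\|\sum_i\gamma_iu_i\Big\|_*=\sqrt{\tfrac{\pi m}2}\,\mathbb E\Big\|\sum_j\gamma_j\sqrt{\lambda_j}u_j\Big\|_*\le4\tau\sqrt m.$$
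The lower bound follows from a) with $k=\lfloor m/d^2\rfloor$. ∎

### A.2 Proof of Proposition 1

Rescale so that $L=\epsilon=1$, and put $e_t=\|\hat g_t-\nabla l(x_t)\|_*$. Unrolling the recursion writes the error as that of one full batch plus at most one batch error for each level $j<J$. At level $j$, the two points are at distance at most $2^j$. Lemma 1(a) gives
$$R(m_j)/m_j\le\sqrt{2\cdot3^{J-j}}\,R(n)/n\le\sqrt{2\cdot3^{J-j}}/\kappa.$$
Apply Lemma 1(b) to each batch, conditionally on the past. Since $2^J\le\kappa$,
$$\mathbb Ee_t\le6+6\sqrt2\sum_{j<J}(\sqrt3/2)^{J-j}\le C.$$

Let $\Gamma(x)$ be the maximum of $\langle\nabla l(x),x-y\rangle+r(x)-r(y)$ over $y\in\mathcal K$ with $\|y-x\|\le1$. By convexity, this expression is at most $\Gamma(x)\max\{1,\|y-x\|\}$ for every $y\in\mathcal K$. Hence $S^2\le\max\{2\Gamma,\Gamma^2\}$, and so $S\le\Gamma+1$. Smoothness and the choice of $x_{t+1}$ give
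$$f(x_{t+1})\le f(x_t)-\Gamma(x_t)+2e_t+\tfrac12.$$
Summing over $t$ and using $\Delta=N\le T$ proves $\mathbb ES(\hat x)\le C$. The number of calls is at most
$$n\lceil T2^{-J}\rceil+\sum_{j<J}T2^{-j}(3^{j-J}n+1)\le n+3nT2^{-J}+2T.\qquad∎$$

### A.3 Proof of Lemma 2

**Claim.** *Let $Y$ be a normed space of dimension $d$, let $\mu$ be a probability measure on its dual unit ball, and let $m\le d/2$. On some $m$-dimensional subspace of $Y$,*
$$\Big(\int\langle z,y\rangle^2\,d\mu(z)\Big)^{1/2}\le\frac{2m}{\sqrt d}\|y\|.$$

To prove this, let $\mu'$ be the average of $\mu$ and the uniform measure on the dual ball. Identify $Y$ with its dual through the Euclidean norm $|y|^2=\int\langle z,y\rangle^2d\mu'$. Then $\mu'$ has identity second-moment matrix.

Choose $z_1,\dots,z_m$ in the dual ball spanning a parallelotope of maximal volume. The mean squared distance of $z\sim\mu'$ from any $(m-1)$-dimensional subspace is $d-m+1\ge d/2$. By maximality, each $z_j$ is therefore at distance at least $\sqrt{d/2}$ from the span of the others. The dual basis $y_j$ in their span has $|y_j|\le\sqrt{2/d}$. On this span $y=\sum_j\langle z_j,y\rangle y_j$, so $|y|\le m\sqrt{2/d}\|y\|$. The claim follows because $\mu\le2\mu'$.

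Now take $u_1,\dots,u_n$ attaining $R(n)$, so that $\mathbb E\|v\|_*=1$. Put $k=R(n)^2/n$ and $[b]^2=\frac1n\sum_i\langle u_i,b\rangle^2$. We first find a biorthogonal system of unit vectors with
$$[b_j]\le D^{-3},\qquad\mathbb E\operatorname{dist}(v,\mathcal A)\ge\tfrac14.\tag{4}$$
In both cases below, $a$ denotes a point of $\mathcal A$ nearest to $v$.

*Case 1: $k\ge D^2$.* The claim gives a $D$-dimensional subspace of $\mathbb X$ on which $[b]\le D^{-3}\|b\|$. Let $(b_j)$ be an Auerbach basis of it, and let $(a_j)$ be norm-preserving extensions of the coordinate functionals.

A $\frac12$-net of the unit sphere of $\mathcal A$ gives a set $\mathcal Z$ of at most $5^D$ unit vectors with $\|a'\|_*\le2\max_{z\in\mathcal Z}\langle a',z\rangle$ for all $a'\in\mathcal A$. Therefore
$$\|v\|_*\le\operatorname{dist}(v,\mathcal A)+\|a\|_*\le3\operatorname{dist}(v,\mathcal A)+2\max_{z\in\mathcal Z}\langle v,z\rangle.$$
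Each $\langle v,z\rangle$ is sub-Gaussian with variance proxy $1/k$. The expected maximum is at most $\sqrt{2D\ln5/k}\le2/\sqrt D$, and (4) follows.

*Case 2: $k<D^2$.* We start with a version of the low $M^*$ estimate [15]. Let $v_1,\dots,v_m$ be independent copies of $v$, with $m=D^9$. Symmetrisation, contraction and Lemma 1(b) give
$$\mathbb E\sup_{\|b\|\le1}\Big(\mathbb E|\langle v,b\rangle|-\frac1m\sum_j|\langle v_j,b\rangle|\Big)\le\frac2m\,\mathbb E\Big\|\sum_jv_j\Big\|_*\le\frac6{\sqrt m}.$$
For the last step, note that $\sum_jv_j=\sum_iS_iu_i/R(n)$, where the $S_i$ are independent sums of $m$ signs.

Fix a realisation for which the supremum is at most $6/\sqrt m$, and let $G$ be its span. Khintchine's inequality gives $\mathbb E|\langle v,b\rangle|\ge[b]/\sqrt{2k}$. Hence every unit $b$ annihilated by $G$ has $[b]\le6\sqrt{2k/m}\le D^{-3}$.

For each value of $v$, choose a unit vector $z_v$ with $\langle v,z_v\rangle=\|v\|_*$. Apply the claim to the law of $z_v$. It gives a subspace $E\subseteq\mathbb X_*$ of dimension $2D^9$ on which $(\mathbb E\langle a',z_v\rangle^2)^{1/2}\le D^{-2}\|a'\|_*$.

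Choose $(a_j,b_j)$ inductively. The subspace of $E$ annihilating $b_1,\dots,b_{j-1}$ has larger dimension than $G_j=G+\operatorname{span}(a_1,\dots,a_{j-1})$. By the Krein–Krasnosel'skii–Milman theorem, it contains a unit vector $a_j$ at distance $1$ from $G_j$. By the Hahn–Banach theorem, some unit vector $b_j$ is annihilated by $G_j$ and has $\langle a_j,b_j\rangle=1$. The resulting system is biorthogonal, and $[b_j]\le D^{-3}$.

Since $a=\sum_j\langle a,b_j\rangle a_j$ and $\|a\|_*\le2\|v\|_*$,
$$\|v\|_*=\langle v,z_v\rangle\le\operatorname{dist}(v,\mathcal A)+2\|v\|_*\sum_j|\langle a_j,z_v\rangle|.$$
By Cauchy–Schwarz and $\mathbb E\|v\|_*^2\le2$, the last term has mean at most $2\sqrt2/D$. This proves (4).

Finally, replace by zero every $u_i$ with $|\langle u_i,b_j\rangle|>D^{-2}$ for some $j$. By (4) and Markov's inequality, this affects at most $n/D$ indices. By Lemma 1(b), it changes $v$ by at most $3/\sqrt D$ in expected norm. ∎

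### A.4 Proof of Lemma 3

a) By (1), $\sup F_\nu\le2\sup F_{\nu'}+CW_i$. Since $\sum_i2^{-i}W_i<\infty$, the functions $F_\nu,U_\nu,V_\nu$ take values in $[0,C2^i]$. The partial derivatives are nonnegative by induction, because $V_\nu\ge U_\nu$. The children enter (1) through a convex combination, so the bound on the sum of the partial derivatives grows by at most $C2^i$ at height $i$.

b) We prove the statement for every subtree, by induction. At a leaf, take its exit. At an internal node with $o_\nu\le\frac34$ there are three cases.

- If $s_\nu\in[\frac12,\frac34]$, take $\zeta=s_\nu$ and use $\Phi'\ge1$.
- If $s_\nu<\frac12$, all partial derivatives in the right subtree vanish. If $o_{\nu'}>\frac34$, take $\zeta=s_\nu$. Otherwise use the variable supplied by $\nu'$.
- If $s_\nu>\frac34$, all partial derivatives in the left subtree vanish. If $o_{\nu''}>\frac34$, take $\zeta=o_\nu$. Otherwise use the variable supplied by $\nu''$.

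When a child supplies the variable, the only partial derivative in its subtree that changes is the one in the child's exit. That derivative can only increase, and the exit is alone in its class within the subtree.

c) Let $G_i$ and $L_i$ bound the first and second derivatives at height $i$, so that $G_0,L_0\le C$. Since $W_{i-1}\ge W_i/2$, the corresponding bounds for $U_\nu$ and $V_\nu$ are $G_{i-1}+C$ and $L_{i-1}+C/W_i$. The product rule in (1) gives
$$G_i\le G_{i-1}+C+\frac{C2^i}{W_i},\qquad L_i\le L_{i-1}+\frac{C(G_{i-1}+1)}{W_i}+\frac{C2^i}{W_i^2}.$$
Thus $G_i\le C2^{i/4}$ and $L_i\le L_{i-1}+C2^{-i/2}$, so $L_h\le C$.

The function $\sum_t\pi_t\varphi_t$ is built from the same convex combinations, and its values stay bounded by $A$. The increments are now at most $CA/W_i$ for the first derivative and $CG_{i-1}/W_i+CA/W_i^2$ for the second. Both sum to at most $CA$. ∎

### A.5 Proof of Proposition 2

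Put $D=\lfloor d^{1/24}\rfloor$, $w=1000$ and $k=R(n)^2/n=n/\kappa_0^2$. By taking $C_0$ large, we may assume that $D$ exceeds any given absolute constant and that $2hw,T\le D^{1/3}$. Fix the vectors of Lemma 2.

**The feasible set.** To each of the $2h$ classes of internal variables, assign $w$ blocks of indices from $\{1,\dots,D\}$. All blocks are disjoint and have size $D_0=\lceil\sqrt D\rceil\ge d^{1/50}$. Let $\mathcal K$ consist of the points $x=z+\sum_jy_jb_j$ such that:

- $z$ is annihilated by $\mathcal A$, and $\|z\|\le20$;
- $y\ge0$, and $y$ vanishes outside the blocks;
- the sum of $y$ over each block of a class of height $i$ is at most $W_i$.

On $\mathcal K$ we have $y_j=\langle a_j,x\rangle\in[0,T]$ and $|\langle u_i,x\rangle|\le21$.

**The hidden data.** Call $v=\sum_i\omega_iu_i/R(n)$ *good* if
$$\operatorname{dist}(v,\mathcal A)\ge\tfrac1{10},\qquad\|v\|_*\le20,\qquad\sum_j|\langle v,b_j\rangle|\le D^{-1/2}.$$
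The first condition has probability at least $\frac18$, by the Khintchine–Kahane and Paley–Zygmund inequalities. Also, $\mathbb E\|v\|_*\le1$ and $\mathbb E\sum_j|\langle v,b_j\rangle|\le\sqrt2/D$. By Markov's inequality, $v$ is good with probability at least $\frac1{16}$.

For each leaf $t$, independently draw signs $(\omega_{t,i})_i$ conditioned on the resulting vector $v_t$ being good. Set $o_t(x)=\langle v_t,x\rangle$. On $\mathcal K$,
$$|o_t(x)-\langle v_t,z\rangle|\le TD^{-1/2}\le\tfrac18,\qquad|o_t(x)|\le401.\tag{5}$$

For each internal variable $\zeta$ of height $i$, independently draw uniform indices $j_1,\dots,j_w$, one from each block of its class. Set
$$\zeta(x)=\frac1{wW_i}\sum_{\ell=1}^w\langle a_{j_\ell},x\rangle.$$
For a fixed $x\in\mathcal K$, the variables $Y_\ell=y_{j_\ell}/W_i$ are independent, lie in $[0,1]$ and have mean at most $1/D_0$. By convexity $\mathbb ED_0^{Y_\ell}\le2$, and hence
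$$\mathbb P\big(\zeta(x)>\tfrac14\big)\le2^wD_0^{-w/4}\le d^{-4}.\tag{6}$$
We take $l=-F$. Lemma 3 gives Assumption 1 and the bound on $\nabla l$.

**Non-stationarity.** Let $x\in\mathcal K$ have root exit at most $\frac34$, and take $\zeta$ from Lemma 3(b). We find $\tilde x\in\mathcal K$ with
$$\|\tilde x-x\|\le2w,\qquad\langle\nabla F(x),\tilde x-x\rangle\ge\tfrac18.\tag{7}$$

If $\zeta=o_t$ belongs to a leaf, replace $z$ by an admissible vector maximising $\langle v_t,\cdot\rangle$. The maximum is $20\operatorname{dist}(v_t,\mathcal A)\ge2$, so by (5) $o_t$ increases by at least $1$. The internal variables are unchanged, and the other leaves have zero partial derivative. Thus (7) holds.

If $\zeta$ is internal of height $i$, let $x'$ be obtained from $x$ by replacing its component in the blocks of this class by $W_i\sum_\ell b_{j_\ell}$. Put $\tilde x=x+(x'-x)/W_i$. Then $\zeta$ increases by at least $1/(4W_i)$. Internal variables of other classes are unchanged, and each leaf variable changes by at most $D^{-1/2}$. By Lemma 3(a,b), the inner product in (7) is at least $\frac14-CTD^{-1/2}\ge\frac18$.

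Optimising over the segment from $x$ to $\tilde x$ now gives $S(x)\ge1/(16w)$ for every $L\ge1$.

**The oracle.** Let $\zeta_t$ be the switch of the parent of leaf $t$ if $t$ is a left child, and the exit of the parent otherwise. Expanding (1) gives
$$F=F^\circ+\sum_t\pi_t\chi(o_t)+\sum_t\Lambda_t,\qquad\Lambda_t=W_1\pi_t\psi(o_t)\chi(\zeta_t),$$
where $F^\circ$ contains no leaf variable. Put $A_0=12800$ and $\rho=\min\{1,A_0e^{k/A_0}/n\}$, so that $\rho\ge\kappa_0^{-2}$. Let $\xi=(I,\beta)$, where $I$ is uniform on $\{1,\dots,n\}$ and $\beta$ is an independent Bernoulli($\rho$) variable. Define $g=-\nabla\hat F$, where
$$\hat F(x;\xi)=F^\circ(x)+\sum_t\pi_t(x)\big(\chi(0)+\kappa_0\omega_{t,I}\langle u_I,x\rangle\big)+\frac\beta\rho\sum_t\Lambda_t(x).$$

By (5), $\mathbb E\hat F=F$ in a neighbourhood of $\mathcal K$, so $g$ is unbiased. By Lemma 3(c), the first two derivatives of the middle sum are at most $C\kappa_0$ on $\mathcal K$. Those of $\sum_t\Lambda_t$ and $\sum_t\pi_t\chi(o_t)$ are at most $C$. Hence both $\|g-\nabla l\|_*$ and the Lipschitz constant of $g(\cdot;\xi)$ on $\mathcal K$ are at most $C(\kappa_0+\beta/\rho)$. Since $\mathbb E(\beta/\rho)^2\le\kappa_0^2$, part a) follows. Under the hypothesis of c) we have $\rho=1$, which proves c).

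**A simulated run.** Order the variables recursively: left subtree, switch, right subtree, exit. The root exit comes last. For each internal variable $\zeta$, the factor $\chi(\zeta)$ in (1) is multiplied by $\psi$ of the variable immediately before $\zeta$.

Let $\hat F_t$ be obtained from $\hat F$ by replacing $\psi(\zeta)$ and $\Phi(\zeta)$ by zero for every internal $\zeta$ after $o_t$. If all these variables are at most $\frac14$ at $x$, then $\nabla\hat F_t(x;\xi)=\nabla\hat F(x;\xi)$.

The replacement removes every leaf after $t$, because the switch of its lowest common ancestor with $t$ comes after $o_t$. The only remaining variable after $o_t$ is $\zeta_t$, and it occurs only in $\Lambda_t$. Outside $\Lambda_t$, the signs of leaf $t$ occur only through $\omega_{t,I}$.

Let $m=\lfloor\eta n\rfloor\ge1$ for a small absolute constant $\eta$. Run the algorithm in phases $t=1,\dots,T$, adding dummy calls after it stops. In phase $t$, answer with $-\nabla\hat F_t$. A call is *opening* if $\beta=1$ and $o_t>\frac12$ at one of its two points. A phase ends after an opening call or after $m$ calls. At a call that is not opening, $\Lambda_t$ contributes nothing to the answer.

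**Opening calls are rare.** Condition on the algorithm's randomness, on the hidden data of all variables before $o_t$, and on the run before phase $t$. The signs of leaf $t$ are independent of this information. We treat them as unconditioned uniform signs and bound the probability that $v_t$ is good and an opening call occurs. Conditioning on goodness multiplies this bound by at most $16$.

Consider $m$ calls answered with $\Lambda_t$ deleted. Their points agree with those of phase $t$, up to and including the first opening call. Let $\mathcal I$ be the set of indices $I$ drawn in these calls, and put $v'=\sum_{i\in\mathcal I}\omega_{t,i}u_i/R(n)$. By (5), an opening call requires one of two events:

- $\|v'\|_*>\frac1{160}$;
- some call has $\beta=1$ and a point with $\langle v_t-v',z\rangle>\frac14$.

The first event has probability at most $160R(m)/R(n)\le160\sqrt{2/\lfloor n/m\rfloor}$.

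For the second, condition on the drawn indices and on the signs in $\mathcal I$. The points of a call are then independent of its own $\beta$ and of the remaining signs. The sum $\langle v_t-v',z\rangle$ has variance proxy at most $400/k$. Hoeffding's inequality bounds the probability of the second event by
$$2m\rho\,e^{-k/A_0}\le2A_0m/n.$$
For small $\eta$, each phase therefore contains an opening call with probability at most $\frac18$.

**Conclusion.** By Markov's inequality, with probability at least $\frac34$ fewer than $T/2$ phases contain an opening call. The phases then take more than $Tm/2$ calls in total. An algorithm making at most $Tm/2$ calls thus produces its output before phase $T$ ends.

Fix an internal variable $\zeta$. The points chosen in phases $t$ with $o_t$ before $\zeta$ do not depend on the indices defining $\zeta$. Apply (6) to fewer than $2T$ variables and at most $2Td^2$ points, including the output. Except with probability $4T^2d^{-2}\le\frac1{12}$, every such point chosen in phase $t$ has all internal variables after $o_t$ at most $\frac14$.

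On the intersection of the two events, the simulated and true runs coincide, and the root exit at $\hat x$ is at most $\frac14$. Hence $S(\hat x)\ge1/(16w)$ with probability at least $\frac23$. ∎

### A.6 Proof of Theorem 1

The upper bounds follow from Proposition 1 with $\epsilon/C$ in place of $\epsilon$, together with $n(\kappa)\ge\kappa^2/2$.

For the lower bounds, we may assume $c_0\le\frac18$ and rescale so that $\epsilon=c_0/3$. Take $n=n(c_1\kappa)-1$ for a small absolute constant $c_1$. Then $n\ge C_0$ and $\kappa_0=n/R(n)<c_1\kappa$, so all the oracles below have variance at most $(\kappa\epsilon)^2$. A lower bound on average over a random instance implies one for some fixed instance.

*Bounded variance, $n\le d^2$.* Apply Proposition 2 with the largest power of two $T$ such that $C_0^2T\le N\epsilon^2$. This gives $Q_{\rm bv}\ge cNn$.

*Bounded variance, $n>d^2$.* Apply Proposition 2 with the same $T$ and with $d^2$ in place of $n$. Its noise parameter is $\kappa_1=d/\tau$, and $T\le\sqrt d\le\kappa_1\le c_1\kappa$. Its oracle therefore has $\mathbb E\|g\|_*^2\le4C_0^2\kappa_1^2$.

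Put $q=(\kappa_1/(c_1\kappa))^2$. Return $g/q$ with probability $q$, and zero otherwise. This oracle is unbiased and has variance at most $16C_0^2c_1^2\kappa^2$. An algorithm making $c_0Td^2/(6q)$ calls to it uses more than $c_0Td^2$ original calls with probability at most $\frac16$. It thus has $\mathbb ES(\hat x)\ge c_0/2>\epsilon$. By Lemma 1(c), $d^2/q=c_1^2\tau^2\kappa^2\ge n/16$, so again $Q_{\rm bv}\ge cNn$.

*Mean-squared smoothness, $N\ge C\kappa$.* Here $n\le d\kappa^2\le d^2$. Apply Proposition 2 with $L=C_0\kappa_0$ and the largest power of two $T$ such that $C_0^2\kappa T\le N\epsilon^2$. This gives $Q_{\rm ms}\ge cNn/\kappa$.

*A linear instance.* It remains to show $Q_{\rm ms}\ge cn$. Take $u_i$ attaining $R(n)$, let $\mathcal K$ be the unit ball, and put
$$l(x)=-\langle v,x\rangle,\qquad g=-\kappa_0\omega_Iu_I.$$
Let $\Gamma=\|v\|_*-\langle v,\hat x\rangle\in[0,2\|v\|_*]$. After $m\le cn$ calls, the unseen signs contribute zero to the mean of $\langle v,\hat x\rangle$. Hence $\mathbb E\Gamma\ge1-R(m)/R(n)\ge\frac12$.

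Since $\mathbb E\|v\|_*^2\le2$, the event $\|v\|_*>16$ contributes at most $\frac14$ to this mean. Some fixed $v$ with $\|v\|_*\le16$ therefore has $\mathbb E\Gamma\ge\frac14$. Take $\Delta=16$ and $L=8$. Optimising along the segment from $\hat x$ to a minimiser gives $S(\hat x)\ge\Gamma/2$, so $\mathbb ES(\hat x)\ge\frac18>\epsilon$. ∎

### A.7 Proof of Theorem 2

**a)** The coordinate vectors have dual norm $1$, so $R(d)\ge d^{1/p}$. By Lemma 1(a), $R(m)^2\ge md^\theta/4$ for $m\ge d$. Since $n(c_1\kappa)\ge(c_1\kappa)^2/2>d$, it follows that $n(c_1\kappa)\ge c\kappa^2d^\theta$.

Put $n=\min\{n(c_1\kappa)-1,d^2\}$. Then $n\ge c\kappa^2d^\theta$ and $R(n)^2/n\ge d^\theta/4\ge C_0\ln n$. Apply Proposition 2 as in the first case of A.6. Its part c) gives Assumption 4, since $\kappa_0+T\le2c_1\kappa$. The linear instance in A.6 has $\|g\|_*\le c_1\kappa$, so it satisfies Assumption 4 as well.

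**b)** Let $L=\epsilon=1$. It suffices to show that Algorithm 2 achieves $\mathbb E\|\nabla f(\hat x)\|_*\le C$ whenever $\kappa\ge d^{0.6}$, and then to rescale $\epsilon$. For large $d$, we have $\kappa\ge M^3$.

*Smoothing.* By (2), $\|h_j\|\le1$ and $\|x\|\le\|x\|_2$. Put $f_s(x)=\mathbb Ef(x+\sqrt s\gamma)$ and $\bar f=f_1$. Each $f_s$ has a $1$-Lipschitz gradient, so its Hessian $A$ satisfies $|h_j^\top Ah_{j'}|\le1$. Since $\sum_jh_jh_j^\top=dI$,
$$|\operatorname{tr}A|\le1,\qquad\|A\|_F^2=d^{-2}\sum_{j,j'}(h_j^\top Ah_{j'})^2\le1.\tag{8}$$
The heat equation and (8) give $|\bar f-f|\le\frac12$. The difference $\bar f-f$ has a $2$-Lipschitz gradient, so comparing its values at points one unit apart gives
$$\|\nabla\bar f-\nabla f\|_*\le2.\tag{9}$$

The Hessian of $f$ exists almost everywhere and has Euclidean operator norm at most $1$. Shifting a standard Gaussian by $y$ changes its density by at most $\|y\|_2$ in $L_1$. Hence $\nabla^2\bar f$ is $1$-Lipschitz in the Euclidean sense. For independent copies $Z_i$ of a centred vector $Z$, Taylor's formula applied to one summand at a time, together with (8), gives
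$$\mathbb E\bar f\Big(y+\sum_{i=1}^bZ_i\Big)\le\bar f(y)+\frac b2\|\mathbb EZZ^\top\|_F+\frac b6\mathbb E\|Z\|_2^3.\tag{10}$$

Fix the current point $x$ and put $v=\nabla\bar f(x)$. Samples have mean $v$ and dual norm at most $\kappa$. Let $\Sigma$ be their second-moment matrix, and let $\hat\Sigma$ be its empirical version from the $m$ samples spanning $V$. Since $\Pi\hat\Sigma\Pi=0$,
$$\mathbb E\|\Pi\Sigma\Pi\|_F\le\mathbb E\|\Sigma-\hat\Sigma\|_F\le\kappa^2/\sqrt m.$$

*An unmarked step.* Condition on $V$ and apply (10) with $y=x-\Pi v$. The centred summands have covariance at most $\Pi\Sigma\Pi/b^2$ and Euclidean norm at most $2\kappa/b$. Also $\bar f(x-\Pi v)\le\bar f(x)-\frac12\|\Pi v\|_2^2$. Thus the next point $x^+$ satisfies
$$\mathbb E\bar f(x^+)-\bar f(x)\le-\frac12\mathbb E\|\Pi v\|_2^2+\frac{\kappa^2}{2b\sqrt m}+\frac{4\kappa^3}{3b^2}\le-\frac12\mathbb E\|\Pi v\|_2^2+\frac2M.\tag{11}$$

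*A marked step.* The projection $P$ exists by Lewis's theorem. Put $e=\max\{\|P\hat g-v\|_p,\|H(\hat g-v)\|_\infty\}$. The direction $y$ satisfies $\|y\|\le1$ and $\langle v,y\rangle\ge\alpha-e$. Moreover, $\|v\|_*\le\alpha+e$. Hence
$$\bar f(x^+)-\bar f(x)\le-\tfrac12\alpha^2+\alpha e\le-\tfrac18\|v\|_*^2+\tfrac54e^2.$$

To bound $e$, write $P\hat g-v=P(\hat g-v)+(P-I)\Pi v$. Lewis's Euclidean norm on $V$, Hölder's inequality and Hoeffding's inequality give, respectively,
$$\mathbb E\|P(\hat g-v)\|_p^2\le\frac{m^{2\theta}\kappa^2}B,\qquad\|(P-I)\Pi v\|_p\le2(md)^{\theta/2}\|\Pi v\|_2,\qquad\mathbb E\|H(\hat g-v)\|_\infty^2\le\frac{C\kappa^2\ln d}B.$$
By the choice of $B$,
$$\mathbb E\bar f(x^+)-\bar f(x)\le-\tfrac18\|v\|_*^2+C+10(md)^\theta\,\mathbb E\|\Pi v\|_2^2.\tag{12}$$

*Combining the steps.* The choice of $M$ ensures $10(md)^\theta\le M/4$. Average (11) and (12) with weights $1-1/M$ and $1/M$. The terms in $\|\Pi v\|_2^2$ have a nonpositive sum, so
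$$\mathbb E\bar f(x^+)-\bar f(x)\le\frac1M\Big(C-\frac18\|\nabla\bar f(x)\|_*^2\Big).$$

First ignore the rule that returns $0$. Summing over $MT$ steps and using $\bar f(0)-\inf\bar f\le N+1\le T$ gives $\mathbb E\|\nabla\bar f(\hat x)\|_*^2\le C$. By (9), $\mathbb E\|\nabla f(\hat x)\|_*\le C$.

By Chebyshev's inequality, the rule applies with probability at most $1/T$. Since $\|\nabla f(0)\|_*\le\sqrt{2N}$, it adds at most a constant to this bound. Finally, $m\le b$, so the number of calls is at most
$$MT(m+b)+2TB\le CN\kappa^2\big(d^{16\theta^2}+\ln d\big).\qquad∎$$
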